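# Linear Speedup and Sharp Rates for Distributed Stochastic Gradient Descent with Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed training, each worker usually reads a shuffled share of the $n$ training instances once per epoch. Meng et al. (2017) bounded the error of this method on strongly convex objectives, but their bound stops decreasing at order $\log n/n$. Later bounds tend to zero. However, they depend on the smoothness of individual losses or batches, which can be $n$ times that of the objective, and they do not recover the large learning rates that give i.i.d. sampling its parallel speedup. Can shuffling have both this speedup and its own faster rate? We show that it can for smooth convex losses, if the learning rate is lowered toward the end of each epoch.

First, for global shuffling with $S$ epochs, we prove a noise term of order $\min\{1/(nS),\kappa/(nS^2)\}$, where $\kappa$ is the condition number of the objective alone. The learning rates are of the same order as for i.i.d. mini-batches. We also treat convex and weakly convex objectives. Second, we prove the same rates for local shuffling under every even partition of the data. Finally, we show that the noise term is sharp.

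## 1 Introduction

Synchronous stochastic gradient descent (SGD) minimizes an average $F=\frac1n\sum_i f_i$ by letting each of $M$ workers compute $b$ gradients per round. Suppose that each loss $f_i$ is convex and $L$-smooth, and that $F$ is $\rho$-smooth and $\mu$-strongly convex with minimizer $w^*$. Write
$$\kappa=\rho/\mu,\qquad R=\|w_1-w^*\|,\qquad \sigma^2=\frac1n\sum_i\|\nabla f_i(w^*)\|^2 .$$
With i.i.d. sampling, the learning rate may be of order $1/(\rho+L/(bM))$. After $nS$ gradient evaluations, the standard analysis [13, 14] bounds the expected squared distance to $w^*$ by
$$R^2\exp\Big(-\frac{c\,\mu nS}{bM\rho+L}\Big)+O\Big(\frac{\sigma^2}{\mu^2nS}\Big),\tag{1}$$
where $c>0$ is an absolute constant. This guarantee gives linear speedup up to $bM\approx L/\rho$. The gap between $L$ and $\rho$ is therefore what makes parallelism useful at every accuracy.

In practice the data are shuffled instead. For shuffling with bounded gradients, the main theorem of Meng et al. [1] states the bound
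$$O\Big(\min\Big\{\frac{bM}{Sn},\frac{\kappa^2(bM)^2\log Sn}{(Sn)^2}+\frac{\kappa^2bM\log n}{Sn^2}\Big\}+\frac{\log n}{n}\Big).\tag{2}$$
The last term does not decrease with $S$, and it becomes $M\log n/n$ under local shuffling. Moreover, (2) yields parity with i.i.d. sampling for small $S$ and linear speedup for large $S$, in essentially disjoint ranges. Subsequent work removed the floor, but replaced $\rho$ by the smoothness of individual losses or batches.

In this paper we remove the floor and keep the condition number of $F$. First, for global shuffling with $\mu$-strongly convex losses, we prove
$$\mathbb E\|w^S-w^*\|^2\le R^2\exp\Big(-\frac{\mu nS}{128(bM\rho+L)}\Big)+O\Big(\frac{\sigma^2}{\mu^2}\min\Big\{\frac1{nS},\frac{\kappa}{nS^2}\Big\}\Big)\tag{3}$$
for all $S$, $b$ and $M$, where $w^S$ is the last iterate. Thus parity with (1), linear speedup and the $1/S^2$ rate hold together. If only $F$ is strongly convex, (3) holds with a remainder that decays like $e^{-S/16}$. The same method gives new bounds in the convex and weakly convex cases.

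Second, we show that local shuffling satisfies all of these bounds, with no factor $M$. Finally, we show that another learning rate schedule cannot improve the noise term of (3).

## 2 The shuffling algorithm and related work

### 2.1 Distributed SGD with shuffling

Let $B=bM$. An epoch has $T=n/B$ rounds, where $T$ is an integer, and $K=ST$ is the total number of rounds.

- Under **global shuffling**, each epoch starts with a uniform permutation of all the data, which is divided evenly among the workers.
- Under **local shuffling**, worker $m$ keeps a fixed set $D_m$ of $n/M$ instances and permutes it uniformly in each epoch.

All permutations are independent. In round $k$, every worker reads its next $b$ instances, and $A_k$ is the union of these mini-batches. A subscript $A$ denotes the average over the set $A$. The update is
$$w_{k+1}=w_k-\eta_k\nabla f_{A_k}(w_k),\qquad w^S=w_{K+1}.$$

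This is the algorithm of [1], and we change only its learning rates. For $1\le t\le T$, put
$$\tau_t=T-t+1,\qquad \rho_t=\frac{\rho T}{\tau_t},\qquad \Lambda_t=\min\Big\{L,\ \rho_t+\frac LB\Big\},\qquad \Lambda=\Lambda_1 .$$
Given base rates $\gamma_k$, the **tapered** learning rates are
$$\eta_k=\min\Big\{\gamma_k,\frac1{16\Lambda_t}\Big\}\qquad\text{for }k=(s-1)T+t.\tag{4}$$
The reason for the taper is that the unread losses may carry all the curvature of $F$. Their average is $\rho_t$-smooth, and $\rho_t$ grows during the epoch.

### 2.2 Related work

Shamir [2] analyzed one pass without replacement, and Nagaraj et al. [3] treated multiple passes. For one worker, Mishchenko et al. [4] proved the squared-distance rate $\tilde O(L\sigma^2/(\mu^3nS^2))$.

The closest work is that of Liu [6]. For $b=M=1$ and learning rates at most $1/(6L)$, it gives the convex rate
$$O\Big(\frac{LR^2}{nS}+\min\Big\{\frac{\sigma R}{\sqrt{nS}},\Big(\frac{\bar L\sigma^2R^4}{nS^2}\Big)^{1/3}\Big\}\Big),\tag{5}$$
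where $\bar L$ is the mean of the individual smoothness constants. Its extended version also treats quadratic growth, and Chen and Zhang [7] treat the last iterate. The stability argument of [6] needs every possible update to be nonexpansive. With mini-batches, this ties the learning rate to the worst batch, which can be as sharp as a single loss.

For several workers, Yun et al. [8] proved an objective gap of $\tilde O(L^2\nu^2/(\mu^3nS^2))$ once $S\gtrsim L/\mu$, where $\nu$ uniformly bounds the local gradient noise. They allow non-convex losses under the Polyak–Łojasiewicz condition. Cai et al. [9] obtained finer, data-dependent constants for small learning rates, with a noise term governed by the worst batch. Lower bounds for constant learning rates appear in [10, 11]. The survey [12] covers further results, including rates for few epochs and faster rates under Lipschitz Hessians, which we do not assume.

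Our proofs use several earlier ideas:

- exchanging two entries of the permutation [3, 5, 6], a form of algorithmic stability [16];
- the path driven by the gradients at $w^*$ [4];
- expected smoothness [13] and a two-phase schedule [14].

The new ingredients are stability in mean square under the taper, where individual updates may be expansive, and an epoch estimate that uses only the smoothness of $F$.

## 3 Convergence analysis with global shuffling

A function is $c$-smooth if its gradient is $c$-Lipschitz. In our results, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, $F$ is $\rho$-smooth, and $\rho\le L\le n\rho$.

The last condition loses no generality. An average of $L$-smooth functions is $L$-smooth, and convex losses with a $\rho$-smooth average are $n\rho$-smooth (Lemma 7.1). Unlike [1], we assume convexity of each loss, and we do not assume bounded gradients in the two convex cases. All proofs are in the Appendix.

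### 3.1 The strongly-convex case

For a run of $K$ rounds, the *two-phase schedule starting at $\gamma$* has base rates
$$\gamma_k=\Big(\frac1\gamma+\frac{\mu}{16}\big(k-\lceil K/2\rceil\big)_+\Big)^{-1}.$$

**Theorem 3.1.** *Let Assumption 1 hold, let $F$ be $\mu$-strongly convex, and use global shuffling with the tapered rates (4).*

*(a) Suppose that every $f_i$ is $\mu$-strongly convex, or that $\mu T\le8\Lambda$. Then the two-phase schedule starting at $1/(16\Lambda)$ satisfies (3) for every $S\ge1$.*

*(b) Otherwise, use $\gamma_t=(16\Lambda+\mu(t-1)/16)^{-1}$ in the first epoch, and the two-phase schedule starting at $1/(2\mu T)$ for the remaining epochs. Then (3) holds for every $S\geq 1$ with the additional term*
$$O\Big(e^{-S/16}\Big[\Big(\frac{\kappa^2(bM)^2}{n^2}+\frac{L}{\mu n}\Big)R^2+\frac{\sigma^2\log 2n}{\mu^2n}\Big]\Big).$$

The proof distinguishes two kinds of epochs. When the learning rate is large, the bias caused by shuffling costs no more than the variance of an i.i.d. mini-batch. When it is small, the noise accumulated before round $t$ has second moment at most proportional to $\tau_t$. This cancels the factor $1/\tau_t$ in $\rho_t$, which is why $\rho$ replaces $L$.

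Comparing (3) with (1) gives the following.

**Corollary 3.2.** *In case (a), the bound for global shuffling is no worse than (1) for any $S$, up to absolute constants, including the one in the exponent. For $S>\kappa$, its noise term is smaller by a factor of order $S/\kappa$. If $bM\le L/\rho$, the guarantee for $b=M=1$ is attained, up to such constants, in $bM$ times fewer rounds.*

For example, let $f_i(w)=\varphi_i(\langle x_i,w\rangle)$ with $\frac12\le\varphi_i''\le1$, $\|x_i\|=1$ and $\frac1n\sum_ix_ix_i^\top=I/d$. Then $\kappa\le2$, while $L/\mu$ and $\bar L/\mu$ have order $d$. Our noise term improves that of [4] by a factor of order $d$, which can be as large as $n$.

### 3.2 The convex case

**Theorem 3.3.** *Let Assumption 1 hold and let $w^*$ minimize $F$. Use global shuffling and (4) with the constant base rate*
$$\gamma=\min\Big\{\frac1{16\Lambda},\ \max\Big\{\Big(\frac{BR^2}{\sigma^2K}\Big)^{1/2},\Big(\frac{BR^2}{\rho\sigma^2TK}\Big)^{1/3}\Big\}\Big\}.$$
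*Then $\bar w=\sum_k\eta_kw_k/\sum_k\eta_k$ satisfies*
$$\mathbb EF(\bar w)-F(w^*)=O\Big(\frac{(bM\rho+L)R^2}{nS}+\min\Big\{\frac{\sigma R}{\sqrt{nS}},\Big(\frac{\rho\sigma^2R^4}{nS^2}\Big)^{1/3}\Big\}\Big).$$

For one worker, this improves (5) by replacing $\bar L$ with $\rho$. For several workers, the bound gives linear speedup whenever $bM\le L/\rho$ or its second term dominates. It has no counterpart of the floor $1/\sqrt n$ in [1].

### 3.3 The non-convex case

**Theorem 3.4.** *Suppose that the functions $\phi_i=f_i+\frac\ell2\|\cdot\|^2$ and their average satisfy Assumption 1, with $0\le\ell\le\rho$. Let $\|\nabla f_i\|\le G$ everywhere, and let $\Delta=F(w_1)-\inf F<\infty$. Use global shuffling with $\eta_k=\gamma\tau_t/T$, where*
$$\gamma=\min\Big\{\frac1{16\Lambda},\ \frac1{\ell T},\ \Big(\frac{B\Delta}{\rho G^2K}\Big)^{1/2}\Big\}.$$
*Then*
$$\frac{\sum_k\eta_k\,\mathbb E\|\nabla F(w_k)\|^2}{\sum_k\eta_k}=O\Big(G\sqrt{\frac{\rho\Delta}{nS}}+\frac{(bM\rho+L)\Delta}{nS}+\frac{\ell\Delta}{S}\Big).$$

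The general non-convex rate of [4] is $O\big(L\Delta/S+(L\Delta G)^{2/3}(nS^2)^{-1/3}\big)$. Theorem 3.4 charges the term of order $1/S$ only to negative curvature. It is an improvement when $\ell\ll L$, $bM\rho\ll nL$ and $S\ll nL^2\Delta/(\rho G^2)$. We claim none when $\ell$ is comparable to $L$.

### 3.4 Conclusions

(1) For convex losses, shuffling admits the learning rates of i.i.d. mini-batches, up to a constant, through the first half of each epoch. The taper removes at most half of the sum of the base rates.

(2) In the strongly convex case, the noise term improves on i.i.d. sampling after about $\rho/\mu$ epochs, rather than $L/\mu$ epochs.

## 4 Convergence rate with local shuffling

For a fixed partition, define
$$\sigma_l^2=\frac1n\sum_{m=1}^M\sum_{i\in D_m}\|\nabla f_i(w^*)-\nabla f_{D_m}(w^*)\|^2=\sigma^2-\frac1M\sum_{m=1}^M\|\nabla f_{D_m}(w^*)\|^2 .$$

**Theorem 4.1.** *For every partition into $M$ sets of equal size, Theorems 3.1 and 3.3 hold under local shuffling with $\sigma_l$ in place of $\sigma$. Theorem 3.4 holds unchanged.*

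**Discussion.** Since $\sigma_l\le\sigma$, these guarantees are never worse than those for global shuffling, however much the workers' data differ. Insensitivity to such differences was shown in [8] for many epochs and small learning rates. Here it holds from the first epoch and with large learning rates.

## 5 Sharpness of the convergence rate

**Proposition 5.1.** *Let $T\ge2$, $\kappa\ge4$, $S\ge1$ and $\sigma,R>0$. There is a problem with $\mu$-strongly convex, $\rho$-smooth losses, noise at most $\sigma^2$ and initial distance $R$ with the following property. Under either kind of shuffling, every deterministic schedule with $0\le\eta_k\le1/(2\mu)$ gives*
$$\mathbb E\|w^S-w^*\|^2=\Omega\Big(\min\Big\{R^2,\ \frac{\sigma^2}{\mu^2nS},\ \frac{\kappa\sigma^2}{\mu^2nS^2}\Big\}\Big).$$

**Discussion.** The noise term of (3) is therefore optimal among these schedules for every total batch size up to $n/2$. As in [10, 11], the hard problem uses a non-quadratic term to turn fluctuations into a drift. We make no optimality claim for the terms involving $R$ in Theorem 3.1.

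## 6 Conclusion

With tapered learning rates, distributed SGD with shuffling combines the speedup of i.i.d. sampling with a sharp noise term that depends only on the conditioning of the objective. This holds for both global and local shuffling. Our proofs require uniform permutations, and extending them to the insufficient shuffling of [1] remains open.

## 7 Appendix

We prove the upper bounds for local shuffling. Global shuffling produces batches with the same law as local shuffling with one worker of batch size $B$, for which $\sigma_l=\sigma$. Hence Theorem 4.1 and the theorems of Section 3 are proved together.

### 7.1 Smoothness and stability under shuffling

Let $\mathcal D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. By [15, Theorem 2.1.5], a convex differentiable $f$ is $c$-smooth if and only if $\mathcal D_f(x,y)\le\frac c2\|x-y\|^2$ for all $x,y$. In that case
$$\|\nabla f(x)-\nabla f(y)\|^2\le2c\,\mathcal D_f(x,y).\tag{6}$$

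Let $A$ be a union of independent uniform subsets of equal size, drawn from disjoint sets. Sampling without replacement does not increase the variance of a mean, so for any fixed vectors $v_i$,
$$\mathbb E\|v_A-\mathbb Ev_A\|^2\le\frac1{|A|^2}\,\mathbb E\sum_{i\in A}\|v_i\|^2.\tag{7}$$

The definitions and $\rho\le L\le n\rho$ give
$$\max\{\rho,L/B\}\le\Lambda_t\le2\rho T,\qquad \Lambda_j\le\Lambda_t\,\tau_t/\tau_j\quad(j\ge t).\tag{8}$$

The lemmas below concern one epoch. We condition on its starting point, call it $w_1$, and number the rounds $1,\dots,T$. Let $U_t=A_t\cup\dots\cup A_T$ be the unread set. Given $A_1,\dots,A_{t-1}$, the mean of $f_{A_l}$ is $f_{U_t}$ for every $l\ge t$.

**Lemma 7.1.** *(a) If $0\le\alpha_i\le\alpha$, then $\sum_i\alpha_if_i$ is $\alpha n\rho$-smooth. In particular, $f_{U_t}$ is $\rho_t$-smooth.*

*(b) Let each worker independently draw a uniform $b$-subset from a fixed set of at least $b\tau_t$ of its instances. Let $A$ be the union and $\bar f=\mathbb Ef_A$. Then*
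$$\mathbb E\|\nabla f_A(x)-\nabla f_A(y)\|^2\le2\Lambda_t\mathcal D_{\bar f}(x,y).$$
*The left side is also at most $\Lambda_t\langle\nabla\bar f(x)-\nabla\bar f(y),x-y\rangle$.*

*Proof.* Part (a) follows from $0\le\sum_i\alpha_i\mathcal D_{f_i}\le\alpha n\mathcal D_F$.

For (b), each loss has weight at most $1/(B\tau_t)$ in $\bar f$, so $\bar f$ is $\rho_t$-smooth. By (6), the squared mean of the gradient difference is at most $2\rho_t\mathcal D_{\bar f}(x,y)$. By (6) and (7), its variance is at most $(2L/B)\mathcal D_{\bar f}(x,y)$. Applying (6) directly to $f_A$ gives the alternative bound $2L\mathcal D_{\bar f}(x,y)$. For the last claim, average the inequalities for $(x,y)$ and $(y,x)$. $\square$

Fix $j<t$ and choose a worker uniformly at random. Let $i$ and $i'$ be the first instances it reads in rounds $j$ and $t$. A prime marks a quantity computed after these two entries are exchanged.

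Let $q_1,\dots,q_n$ be random variables determined by $A_1,\dots,A_{t-1}$. The exchange preserves the law of the permutations, so $\mathbb Eq_{A_j}=\mathbb Eq_i=\mathbb Eq'_{i'}$. Also $\mathbb Eq_{A_l}=\mathbb Eq_{A_t}=\mathbb Eq_{i'}$ for $l\ge t$. This gives a mini-batch form of an identity from [5, 6]:
$$\mathbb E[q_{[n]}-q_{A_t}]=\frac1T\sum_{j<t}\mathbb E[q'_{i'}-q_{i'}].\tag{9}$$

Put $\delta_l=w'_l-w_l$ and $V_t=\frac1B\,\mathbb E\sum_{a\in A_t}\|\nabla f_a(w_t)\|^2$.

**Lemma 7.2.** *If $\eta_l\le1/(16\Lambda_l)$ for all $l$, and every loss is $\lambda$-strongly convex with $\lambda\ge0$, then*
$$\mathbb E\|\delta_t\|^2\le\frac{4\eta_j^2V_j}{B^2}\prod_{j<l<t}(1-\lambda\eta_l).$$

*Proof.* We have $\delta_{j+1}=\frac{\eta_j}B(\nabla f_i(w_j)-\nabla f_{i'}(w_j))$. The pairs $(i,w_j)$ and $(i',w_j)$ have the same law, so $\mathbb E\|\delta_{j+1}\|^2\le4\eta_j^2V_j/B^2$.

For $j<l<t$, condition on the chosen worker, on $i'$, and on all entries before round $l$. This fixes $w_l$ and $w'_l$. Both runs use the batch $A_l$, which is drawn from the unread instances other than $i'$. Every worker has at least $b\tau_l-1\ge b\tau_{l+1}$ of these. By Lemma 7.1(b) and $\Lambda_{l+1}\le2\Lambda_l$, the conditional mean of $\|\delta_{l+1}\|^2$ is at most
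$$\|\delta_l\|^2-\eta_l(2-\eta_l\Lambda_{l+1})\langle\nabla\bar f(w'_l)-\nabla\bar f(w_l),\delta_l\rangle\le(1-\lambda\eta_l)\|\delta_l\|^2.\qquad\square$$

### 7.2 Progress in one epoch

In Sections 7.2–7.4, translate so that $w^*=0$, and subtract $\langle\nabla f_{D_m}(0),w\rangle$ from each loss on worker $m$. This changes neither $F$ nor any $f_{A_t}$, because all workers contribute equally and $\nabla F(0)=0$. After this change, $\sigma=\sigma_l$. Write
$$g_i=\nabla f_i(0),\quad H=F-F(0),\quad r_t=\mathbb E\|w_t\|^2,\quad \hat d_t=\mathcal D_{f_{A_t}}(0,w_t),\quad d_t=\mathbb E\hat d_t .$$

**Lemma 7.3 (large learning rates).** *Let $\eta_t\le1/(16\Lambda_t)$, $0\le\lambda\le\rho$ and $p_t=\prod_{l=t+1}^T(1-\lambda\eta_l)$. Suppose that every loss is $\lambda$-strongly convex, or that $\lambda\sum_t\eta_t\le\frac12$. Then*
$$r_{T+1}+\sum_tp_t\eta_t\Big(2\mathbb EH(w_t)-\lambda r_t+\frac78d_t\Big)\le p_0r_1+\frac{9\sigma^2}B\sum_tp_t\eta_t^2 .$$

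*Proof.* By (6), (7) and Lemma 7.1(b),
$$V_t\le2\sigma^2+4Ld_t,\qquad \mathbb E\|\nabla f_{A_t}(w_t)\|^2\le\frac{2\sigma^2}B+4\Lambda_td_t .$$
Define the bias $\beta_t=\mathbb E[F(w_t)-f_{A_t}(w_t)]$. Since $\mathbb Ef_{A_t}(0)=F(0)$, we have $\mathbb E\langle\nabla f_{A_t}(w_t),w_t\rangle=\mathbb EH(w_t)-\beta_t+d_t$. Expanding the update gives
$$r_{t+1}\le r_t-2\eta_t\mathbb EH(w_t)+2\eta_t\beta_t-\frac74\eta_td_t+\frac{2\eta_t^2\sigma^2}B.\tag{10}$$

Apply (9) with $q_a=f_a(w_t)$. By smoothness and Cauchy–Schwarz, each summand is at most $\sqrt{V_t\,\mathbb E\|\delta_t\|^2}+\frac L2\mathbb E\|\delta_t\|^2$. Under either hypothesis,
$$p_t\,\mathbb E\|\delta_t\|^2\le8p_j\eta_j^2V_j/B^2 .$$
Under the first, this follows from Lemma 7.2 and $p_t\prod_{j<l<t}(1-\lambda\eta_l)=p_j/(1-\lambda\eta_t)\le2p_j$. Under the second, use Lemma 7.2 with parameter $0$ and $p_t\le1\le2p_j$. Therefore
$$p_t\beta_t\le\frac1T\sum_{j<t}\Big(\frac{\sqrt8\,\eta_j}B\sqrt{p_jV_j\,p_tV_t}+\frac{4L\eta_j^2}{B^2}p_jV_j\Big).\tag{11}$$

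Let $x_t=\eta_t\sqrt{p_tV_t}$. Using $\sum_t\sum_{j<t}x_jx_t\le\frac T2\sum_tx_t^2$ and $L\eta_t/B\le\frac1{16}$, we obtain
$$2\sum_tp_t\eta_t\beta_t\le\frac{2\sqrt2+1/2}{B}\sum_tx_t^2\le\frac{7\sigma^2}B\sum_tp_t\eta_t^2+\frac78\sum_tp_t\eta_td_t .$$
Multiply (10) by $p_t$ and sum, using $p_t=p_{t-1}+\lambda\eta_tp_t$. $\square$

**Lemma 7.4.** *Let $\eta_t\le1/(16\Lambda_t)$ and let $F$ be $\mu$-strongly convex. Put $\Gamma=\sum_t\eta_t$ and $p_t=\prod_{l=t+1}^T(1-\mu\eta_l)$. Then*
$$r_{T+1}\le p_0r_1+\frac{2\sigma^2}B\sum_tp_t\eta_t^2+\frac{24(Lr_1+\sigma^2\Gamma)}{\mu n}.$$

*Proof.* Let $Q=Lr_1+\sigma^2\Gamma$. Lemma 7.3 with $\lambda=0$ gives $L\sum_t\eta_td_t\le\frac87(Lr_1+\frac9{16}\sigma^2\Gamma)$. Hence $W:=\sum_t\eta_tV_t\le5Q$. Since $\Gamma\le n/(16L)$, inequality (11) with $\lambda=0$ gives
$$\beta_t\le\frac{\sqrt2}n(W+\Gamma V_t)+\frac W{4n}\le\frac{12Q}n+\frac{d_t}2 .$$
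By (10),
$$r_{t+1}\le(1-\mu\eta_t)r_t+24\eta_tQ/n+2\eta_t^2\sigma^2/B.$$
Iterate, and use $\mu\sum_tp_t\eta_t\le1$. $\square$

**Lemma 7.5 (small learning rates).** *Let $\theta=\eta_1\rho T\le\frac1{32}$ and $\eta_1\ge\dots\ge\eta_T\ge(1-\theta)\eta_1$. Put $N=\eta_1^2T\sigma^2/B$. Then*
$$r_{T+1}\le r_1-\max\Big\{\frac{\eta_1T}2H(w_1),\ \frac14\sum_t\eta_t\mathbb EH(w_t)\Big\}+12\theta N .$$

*Proof.* Let $h_i=\mathcal D_{f_i}(\cdot,0)\ge0$, so that $\sum_th_{A_t}=TH$. Define
$$u_t=\nabla h_{A_t}(w_t),\qquad y_t=\sum_{j<t}\eta_ju_j,\qquad z_t=-\sum_{j<t}\eta_jg_{A_j},\qquad Y=\sum_t\eta_td_t .$$
Then $w_t=w_1-y_t+z_t$ and $\hat d_t=\langle u_t,w_t\rangle-h_{A_t}(w_t)$.

*Step 1: the drift $y_t$.* By convexity, for every $v$,
$$\langle u_t,v\rangle\le\hat d_t+h_{A_t}(v).\tag{12}$$
For any set $J$ of rounds, $\sum_{t\in J}\eta_th_{A_t}(v)\le\eta_1TH(v)\le\frac\theta2\|v\|^2$. Sum (12) with weights $\eta_t$ and take $v=\theta^{-1}\sum_{t\in J}\eta_tu_t$. This yields, for every ordering,
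$$\Big\|\sum_{t\in J}\eta_tu_t\Big\|^2\le2\theta\sum_{t\in J}\eta_t\hat d_t.\tag{13}$$
In particular, $\mathbb E\|y_t\|^2\le2\theta Y$.

*Step 2: the noise $z_t$.* Let $\zeta_j=\sum_{l<j}g_{A_l}$, so that $\zeta_1=\zeta_{T+1}=0$. For $j\le T$ we have $\zeta_j=-\tau_jg_{U_j}$, and (7) gives $\mathbb E\|\zeta_j\|^2\le\tau_j\sigma^2/B$. For $j\le t\le T$, conditioning on the first $j-1$ batches gives
$$\mathbb Eh_{A_t}(-2\eta_1\zeta_j)=\mathbb Eh_{U_j}(-2\eta_1\zeta_j)\le2\rho_j\eta_1^2\,\frac{\tau_j\sigma^2}B=2\rho N .$$
For $t\ge2$, summation by parts gives
$$z_t=-\eta_{t-1}\zeta_t-\sum_{j=2}^{t-1}(\eta_{j-1}-\eta_j)\zeta_j .$$
This is a convex combination of the vectors $-\eta_1\zeta_j$ with $j\le t$. When $t=T+1$, the vectors other than $\zeta_{T+1}=0$ have total weight at most $\theta$. Thus
$$\mathbb Eh_{A_t}(2z_t)\le2\rho N,\qquad\mathbb E\|z_t\|^2\le N,\qquad\mathbb E\|z_{T+1}\|^2\le\theta^2N .$$
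Consequently $X:=\max_t\mathbb E\|w_t-w_1\|^2\le4\theta Y+2N$.

*Step 3: the distance.* Let $e_t=w_t-z_t=w_1-y_t$, so that $e_{t+1}=e_t-\eta_tu_t$. By (12) with $v=2z_t$, and (13) with $J=\{t\}$,
$$\|e_{t+1}\|^2\le\|e_t\|^2-2\eta_th_{A_t}(w_t)-(1-2\theta)\eta_t\hat d_t+\eta_th_{A_t}(2z_t).$$
Since $\mathbb Ez_{T+1}=0$, we also have $r_{T+1}\le\mathbb E\|e_{T+1}\|^2+\mathbb E\|y_{T+1}\|^2+2\mathbb E\|z_{T+1}\|^2$. Summing over $t$ gives
$$r_{T+1}\le r_1-2\sum_t\eta_t\mathbb Eh_{A_t}(w_t)-(1-4\theta)Y+3\theta N.\tag{14}$$

*Step 4: the function values.* By (6) and Lemma 7.1(a), $\mathbb E\|\nabla h_{U_t}(w_1)\|^2\le2\rho_tH(w_1)$. Convexity and Cauchy–Schwarz give
$$\mathbb Eh_{A_t}(w_t)=\mathbb Eh_{U_t}(w_t)\ge H(w_1)-\sqrt{2\rho_tH(w_1)X}.$$
Now $\sum_t\sqrt{\rho_t}\le2T\sqrt\rho$ and $2\sqrt{2\rho H(w_1)X}\le\frac12H(w_1)+4\rho X$. Since $2\eta_t\ge\eta_1$,
$$2\sum_t\eta_t\mathbb Eh_{A_t}(w_t)\ge\frac{\eta_1T}2H(w_1)-4\theta X .$$
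Smoothness gives $H(w_t)\le2H(w_1)+\rho\|w_t-w_1\|^2$. So the maximum in the lemma is at most $\frac12\eta_1TH(w_1)+\frac14\theta X$. Substituting into (14) leaves the remainder
$$\tfrac{17}4\theta X-(1-4\theta)Y+3\theta N\le-(1-4\theta-17\theta^2)Y+12\theta N\le12\theta N.\qquad\square$$

### 7.3 Strongly-convex case

Call positive base rates *admissible* if $\gamma_1\le1/(16\Lambda)$ and $0\le1/\gamma_{k+1}-1/\gamma_k\le\mu/16$ for all $k$.

**Lemma 7.6.** *Let $\gamma_1,\dots,\gamma_{T+1}$ be admissible and let $\eta_t$ be given by (4). Put $\bar\Gamma=\sum_{t\le T}\gamma_t$ and $p_t=\prod_{l=t+1}^T(1-\mu\eta_l)$. Then*
$$p_0\le\min\Big\{e^{-\mu\bar\Gamma/2},\Big(1+\frac{\mu\gamma_1T}{16}\Big)^{-8}\Big\},\qquad\sum_tp_t\eta_t^2\le\frac{3\gamma_{T+1}}\mu\min\{1,\mu\bar\Gamma\}.$$

*Proof.* By (8), $\eta_t\ge\gamma_t\tau_t/T$. Both factors are non-increasing, so Chebyshev's sum inequality gives $\sum_t\eta_t\ge\bar\Gamma/2$. This proves the first bound on $p_0$.

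Fix $t$ and let $x=\mu\eta_t/16$. Admissibility and (8) give
$$\eta_j\ge\frac{\tau_j}{\tau_t}\cdot\frac{\eta_t}{1+x(j-t)}\qquad(j\ge t).$$
By Chebyshev's sum inequality and an integral comparison, $\sum_{j\ge t}\eta_j\ge\frac8\mu\log(1+x\tau_t)$. Hence $p_{t-1}\le(1+x\tau_t)^{-8}$. The case $t=1$ is the second bound on $p_0$.

Admissibility also gives $\eta_t\le(1+x\tau_t)\gamma_{T+1}$. Since $p_t\le2p_{t-1}$, it follows that $\eta_t\sqrt{p_t}\le\sqrt2\,\gamma_{T+1}$. Finally, $\sqrt{p_t}-\sqrt{p_{t-1}}\ge\frac12\mu\eta_t\sqrt{p_t}$, so $\sum_t\eta_t\sqrt{p_t}\le\min\{\bar\Gamma,2/\mu\}$. Multiplying these two estimates finishes the proof. $\square$

**Proposition 7.7.** *Let $F$ be $\mu$-strongly convex, and use (4) with admissible base rates. Suppose that every loss is $\mu$-strongly convex, or that $\gamma_1\le1/(2\mu T)$. Put $\Phi(\gamma)=\frac{\gamma\sigma^2}{\mu B}\min\{1,\gamma\rho T\}$. Then*
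$$\mathbb E\|w^S\|^2\le R^2\exp\Big(-\frac\mu4\sum_{k\le K}\gamma_k\Big)+O(\Phi(\gamma_K)).$$

*Proof.* Set $\gamma_{K+1}=\gamma_K$. Consider any epoch, with its rounds renumbered from $1$, so that $\gamma_{T+1}$ is the next base rate. We claim that, for an absolute constant $C$,
$$r_{T+1}\le e^{-\mu\bar\Gamma/4}r_1+C\min\{1,\mu\bar\Gamma\}\,\Phi(\gamma_{T+1}).\tag{15}$$

Suppose first that $\gamma_1\rho T>\frac1{32}$. Admissibility gives $\gamma_{T+1}\rho T\ge\frac1{33}$. Then (15) follows from Lemma 7.3 with $\lambda=\mu$, the inequality $2\mathbb EH(w_t)\ge\mu r_t$, and Lemma 7.6.

Suppose instead that $\theta=\gamma_1\rho T\le\frac1{32}$. Then $\eta_t=\gamma_t$ by (8), and $\gamma_{T+1}\ge(1-\theta)\gamma_1$. Lemma 7.5 gives
$$r_{T+1}\le\Big(1-\frac{\mu\gamma_1T}4\Big)r_1+12\mu\gamma_1T\,\Phi(\gamma_1).$$
This implies (15), because $\bar\Gamma\le\gamma_1T\le2\bar\Gamma$, $\mu\bar\Gamma\le1$ and $\Phi(\gamma_1)\le4\Phi(\gamma_{T+1})$.

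Admissibility gives $\gamma_t/\gamma_{t+1}\le e^{\mu\gamma_t/16}$, and so $\Phi(\gamma_1)\le e^{\mu\bar\Gamma/8}\Phi(\gamma_{T+1})$. Moreover, $9e^{-x/8}+\min\{1,x\}\le9$ for $x\ge0$. Returning to the global numbering, induction with (15) yields
$$\mathbb E\|w_{sT+1}\|^2\le R^2\exp\Big(-\frac\mu4\sum_{k\le sT}\gamma_k\Big)+9C\,\Phi(\gamma_{sT+1}).\qquad\square$$

**Proof of Theorem 3.1.** The two-phase schedule starting at $\gamma\le1/(16\Lambda)$ is admissible. It satisfies $\sum_k\gamma_k\ge\gamma K/2$ and $\gamma_K\le32/(\mu K)$. Whenever Proposition 7.7 applies, it therefore gives
$$\mathbb E\|w^S\|^2\le R^2e^{-\mu\gamma K/8}+O\Big(\frac{\sigma^2}{\mu^2nS}\min\Big\{1,\frac\kappa S\Big\}\Big).\tag{16}$$

In case (a), it applies with $\gamma=1/(16\Lambda)$. Since $K/\Lambda\ge nS/(B\rho+L)$, we obtain (3).

In case (b), apply Lemmas 7.4 and 7.6 to the first epoch, with $\gamma_{T+1}=(16\Lambda+\mu T/16)^{-1}$. Here $\Gamma=O(\log(2n)/\mu)$, so
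$$r_{T+1}=O\Big(\Big(\frac{\Lambda^2}{\mu^2T^2}+\frac L{\mu n}\Big)R^2+\frac{\sigma^2\log2n}{\mu^2n}\Big).$$
We have $\frac\Lambda{\mu T}\le\frac{\kappa B}n+\frac L{\mu n}$ and $\frac L{\mu n}\le\frac\Lambda{\mu T}<\frac18$. Thus $r_{T+1}$ is at most a constant times the bracket in (b), which settles $S=1$.

For $S\ge2$, apply (16) conditionally to the remaining $S-1\ge S/2$ epochs, with $\gamma=1/(2\mu T)$. The contraction factor is $e^{-(S-1)/16}$. $\square$

### 7.4 Convex case

**Proof of Theorem 3.3.** By (8), $\sum_k\eta_k\ge\gamma K/2$. Summing Lemma 7.3 with $\lambda=0$ over the epochs gives
$$2\sum_k\eta_k\mathbb EH(w_k)\le R^2+9K\gamma^2\sigma^2/B .$$
If $\gamma\rho T\le\frac1{32}$, the taper is inactive, and Lemma 7.5 gives
$$\frac14\sum_k\eta_k\mathbb EH(w_k)\le R^2+12\,\gamma\rho T\cdot K\gamma^2\sigma^2/B .$$
By Jensen's inequality, in all cases
$$\mathbb EH(\bar w)=O\Big(\frac{R^2}{\gamma K}+\frac{\gamma\sigma^2}B\min\{1,\gamma\rho T\}\Big).$$
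For the stated $\gamma$, the second term is at most the first. Substituting $\gamma$ into the first term gives the theorem. $\square$

### 7.5 Non-convex case

**Proof of Theorem 3.4.** By (8), $\eta_t\le1/(16\Lambda_t)$. Lemma 7.1 applies to the $\phi_i$. Since $\ell\le\rho$, the function $F$ is $\rho$-smooth and $f_{U_t}$ is $\rho_t$-smooth.

In the exchange argument we now have
$$\delta_{l+1}=(1+\ell\eta_l)\delta_l-\eta_l\big(\nabla\phi_{A_l}(w'_l)-\nabla\phi_{A_l}(w_l)\big).$$
The calculation in Lemma 7.2 gives $\mathbb E\|\delta_{l+1}\|^2\le(1+\ell\eta_l)^2\,\mathbb E\|\delta_l\|^2$. Since $\ell\gamma T\le1$ and $\|\delta_{j+1}\|\le2\gamma G/B$, we obtain $\mathbb E\|\delta_t\|^2\le\varepsilon^2$, where $\varepsilon=6\gamma G/B$. Note that $L\varepsilon\le G$.

Let $\xi=\nabla f_{U_t}(w_t)-\nabla F(w_t)$, and let $u$ be a vector determined by $A_1,\dots,A_{t-1}$. Identity (9) with $q_a=\langle u,\nabla f_a(w_t)\rangle$ reads
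$$-\mathbb E\langle u,\xi\rangle=\frac1T\sum_{j<t}\mathbb E\Big[\langle u'-u,\nabla f_{i'}(w'_t)\rangle+\langle u,\nabla\phi_{i'}(w'_t)-\nabla\phi_{i'}(w_t)\rangle-\ell\langle u,\delta_t\rangle\Big].$$
For any $v$, convexity gives
$$\langle v,\nabla\phi_{i'}(w'_t)-\nabla\phi_{i'}(w_t)\rangle\le\mathcal D_{\phi_{i'}}(w_t,w'_t)+\mathcal D_{\phi_{i'}}(w_t+v,w_t).$$
Take $v=u/(4\rho_t)$. Given the first $t-1$ batches, $i'$ is uniform in $U_t$. So the middle term in the bracket has mean at most $2L\rho_t\varepsilon^2+\frac18\mathbb E\|u\|^2$. The last term has mean at most $2\ell^2\varepsilon^2+\frac18\mathbb E\|u\|^2$. Therefore
$$-\mathbb E\langle u,\xi\rangle\le\tfrac14\mathbb E\|u\|^2+4\rho_tG\varepsilon+G\max_j\mathbb E\|u'-u\| .$$

For $u=\nabla F(w_t)$, we have $\|u'-u\|\le\rho\|\delta_t\|$. For $u=-\xi$, we have $\|u'-u\|\le2\rho_t\|\delta_t\|+2G/B$, because $U_t$ and $U'_t$ differ by one exchanged instance. These two choices give
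$$-\mathbb E\langle\nabla F(w_t),\xi\rangle\le\tfrac14\mathbb E\|\nabla F(w_t)\|^2+5\rho_tG\varepsilon,\qquad\mathbb E\|\xi\|^2\le8\rho_tG\varepsilon+\frac{3G^2}B .$$

By (7), $\mathbb E\|\nabla f_{A_t}(w_t)\|^2\le2\mathbb E\|\nabla F(w_t)\|^2+2\mathbb E\|\xi\|^2+G^2/B$. Insert these estimates into the smoothness inequality for $F$. Using $\rho\eta_t\le\frac1{16}$ and $\eta_t\rho_t=\gamma\rho$, we get
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\frac{\eta_t}2\mathbb E\|\nabla F(w_t)\|^2+O\Big(\frac{\gamma^2\rho G^2}B\Big).$$
Sum over all rounds and divide by $\sum_k\eta_k\ge\gamma K/2$. The resulting bound is $O(\Delta/(\gamma K)+\gamma\rho G^2/B)$, and the stated $\gamma$ gives the theorem. $\square$

### 7.6 The lower bound

**Proof of Proposition 5.1.**

*The problem.* Let
$$\nu=\mu\min\{S,\kappa/4\},\qquad\alpha=\sqrt{\mu/\nu},\qquad\varsigma=\sigma/\sqrt2,\qquad a_i=\varsigma(\mathbf e_i-\mathbf 1/n)\in\mathbb R^n .$$
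For $x,z\in\mathbb R^n$ and $y\in\mathbb R$, define
$$f_i(x,z,y)=\mu\|x\|^2+\mu\|z\|^2+\frac\mu2y^2+\langle a_i,x+z\rangle+\psi(z,y),$$
where $\psi$ is $\frac{\nu+\mu}2$ times the squared distance to the convex cone $\{\|z\|\le\alpha y\}$.

The function $\psi$ is convex and $(\nu+\mu)$-smooth, and it equals $\frac\nu2(\|z\|-\alpha y)_+^2$ when $y>0$. Each loss is $\mu$-strongly convex, and it is $\rho$-smooth because $3\mu+\nu\le\rho$. The minimizer is $0$, and the noise is at most $\sigma^2$. Start at $(0,0,R)$.

Let $P_k=\prod_{j=k+1}^K(1-2\mu\eta_j)$ and $c_k=P_k\eta_k$. The iterates have $y_k>0$ and
$$y_{k+1}\ge(1-2\mu\eta_k)y_k+\eta_k\sqrt{\mu\nu}\,\|z_k\|.$$
Hence
$$y_{K+1}\ge P_0R+\sqrt{\mu\nu}\sum_kc_k\|z_k\|.\tag{17}$$
If $P_0\ge\frac12$, the claim follows. So assume that $\sum_kc_k=(1-P_0)/(2\mu)\ge1/(4\mu)$.

*Uneven weights.* Within an epoch, any real weights $q_t$ with mean $\bar q$ satisfy, for every ordering,
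$$\Big\|\sum_tq_ta_{A_t}\Big\|^2=\frac{\varsigma^2}B\sum_t(q_t-\bar q)^2.\tag{18}$$
For epoch $s$, let $\omega_s=\sum_tc_t$ and $v_s=\sum_t(c_t-\omega_s/T)^2$. We have $x_{K+1}=-\sum_kc_ka_{A_k}$, and the epochs contribute independent centered terms. Thus $\mathbb E\|x_{K+1}\|^2=\frac{\varsigma^2}B\sum_sv_s$.

If $\sum_sv_s\ge(48^2\mu^2ST)^{-1}$, the claim follows. Otherwise, by Cauchy–Schwarz, the numbers $\hat\omega_s=(\omega_s-6\sqrt{Tv_s})_+$ satisfy $\sum_s\hat\omega_s\ge1/(8\mu)$.

*Nearly even weights.* Fix an epoch, renumber its rounds from $1$, and omit the index $s$. Let $\xi_t=\sum_{j<t}c_ja_{A_j}$ and $\chi_t=\sqrt{(t-1)\tau_t/T}$. By (18) and the triangle inequality,
$$\|\xi_t\|\ge\frac\varsigma{\sqrt B}\Big(\frac\omega T\chi_t-\sqrt v\Big).$$
Since $\chi_t\le\sqrt T/2$, $\sum_t\chi_t^2=(T^2-1)/6$ and $T\geq2$, we have $\sum_t\chi_t\ge T^{3/2}/4$. By Cauchy–Schwarz, $\sum_tc_t\chi_t\ge\omega\sqrt T/4-T\sqrt v/2$. It follows that
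$$\sum_tc_t\|\xi_t\|\ge\frac{\varsigma\,\omega\hat\omega}{4\sqrt n}.$$

Unrolling the update of $z$ gives
$$P_{t-1}z_t=z^\circ-\xi_t-\sum_{j<t}c_j\nabla_z\psi(z_j,y_j),$$
where $z^\circ$ is determined by the earlier epochs. Given $z^\circ$, the vector $\xi_t$ is centered. Jensen's inequality gives $\mathbb E\|z^\circ\|\le\mathbb E\|z^\circ-\xi_t\|$, and hence $\mathbb E\|\xi_t\|\le2\,\mathbb E\|z^\circ-\xi_t\|$.

Put $Z=\sum_tc_t\mathbb E\|z_t\|$. Since $\|\nabla_z\psi(z_j,y_j)\|\le\nu\|z_j\|$ and $0\le P_{t-1}\le1$, we have $\mathbb E\|z^\circ-\xi_t\|\le\mathbb E\|z_t\|+\nu Z$. Multiplying by $c_t$ and summing gives
$$Z\ge\frac\varsigma{8\sqrt n}\cdot\frac{\omega\hat\omega}{1+\nu\omega}\ge\frac\varsigma{8\sqrt n}\cdot\frac{\hat\omega^2}{1+\nu\hat\omega}.$$

The function $u\mapsto u^2/(1+\nu u)$ is convex and increasing on $[0,\infty)$, and $\nu\le\mu S$. Jensen's inequality over the epochs therefore gives $\sum_sZ_s\ge\varsigma/(576\mu^2S\sqrt n)$. By (17),
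$$\mathbb E\|w^S\|^2\ge(\mathbb Ey_{K+1})^2\ge\frac{\varsigma^2\min\{S,\kappa/4\}}{576^2\,\mu^2nS^2}.\qquad\square$$
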